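# A Short Proof of the Generalization Bound for Few-Shot Models with Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot models are often trained on a small real dataset together with many generated samples. Nguyen et al. (2025) bounded the test error of such a model by its local robustness and by the local discrepancy between the two datasets. Their proof splits the error into five terms and twice invokes an auxiliary generalization theorem, which rests on a multinomial inequality. We give a short, self-contained proof. *We bound the real loss from above and the synthetic loss from below by the same local training losses, and subtract.* The only probabilistic input is a binomial tail bound, which we also prove. The result holds for all models simultaneously, needs no assumption on where the synthetic samples fall, and has half the original uncertainty term.

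## 1. Introduction

Labeled data are expensive, whereas a generative model can supply as many samples as we wish. Those samples come from a different distribution, however, so a small synthetic loss need not imply a small real loss.

Nguyen et al. (2025) quantified this gap by dividing the data space into finitely many areas. Their main result (Theorem 3.3 there) says that the real loss is controlled when, in each area, the model is robust and gives similar outputs on real and synthetic samples.

Their proof has two layers. The outer layer writes the real loss as a sum of five terms, passing through the empirical real loss, a reweighted version of it, and the empirical synthetic loss. One term is bounded by a double-sum calculation. Two others are bounded by an auxiliary generalization theorem, used once in each direction. The inner layer proves that theorem with a second decomposition, a second double-sum calculation, and the Bretagnolle–Huber–Carol inequality.

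This raises two questions:

*1. Can the bound be proved directly, in one layer?*

*2. Which of its assumptions are needed?*

We answer both, with the following contributions:

- *Proof:* We obtain the bound by subtracting two one-line estimates. The five-term decomposition and the auxiliary theorem disappear, and the global empirical losses never enter. No outside concentration result is assumed.
- *Strength:* The same lines halve the uncertainty term and remove both conditions on the location of the synthetic samples. They apply to models trained on the data.
- *Asymptotic case:* The companion bound for infinitely many synthetic samples follows by changing one line, with no passage to a limit.

*Organization:* Section 2 reviews earlier work and identifies what we borrow. Section 3 states the results, and Section 4 concludes. Appendix A contains the complete proofs. Appendix B discusses two conventions in the original statement.

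## 2. Related Works

### 2.1 Generalization with Synthetic Data

Zheng et al. (2023) studied generative augmentation through algorithmic stability, and Kua and Song (2026) applied their theorem in a study of deep networks. Odunlami et al. (2026) proved transfer guarantees under a density-ratio condition and showed that transfer can fail for singular distributions. These works bound different quantities from ours. The bound considered here, including its notions of discrepancy and robustness, is due to Nguyen et al. (2025). Theirs is the only earlier proof of it that we know.

### 2.2 Generalization from Local Robustness

Xu and Mannor (2012) introduced the method of conditioning on the areas of a fixed partition and comparing their probabilities with their empirical frequencies. Kawaguchi et al. (2022) improved the dependence on the number of areas by a finer multinomial analysis. Than et al. (2025) developed model-dependent versions. Our upper estimate (5) follows the chain of inequalities in their Section 3.1, with a different uncertainty term.

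Our concentration step is also classical. A union bound over sets of areas is the standard proof of the Bretagnolle–Huber–Carol inequality (van der Vaart and Wellner, 1996, Proposition A.6.6; see also Canonne, 2020). Xu and Mannor (2012) use the same device for Markovian samples. The binomial tail bound is due to Hoeffding (1963).

We claim no novelty for these tools. The simplification comes from pairing (5) with the lower estimate (6), which compares the synthetic distribution directly with the *real* local losses.

## 3. A Direct Bound for Few-Shot Models with Synthetic Data

This section fixes the setting, states the bound, and explains how it contains the original result.

### 3.1 Preliminaries

*Notations:* We write $[K]=\{1,\dots,K\}$ and use $\|\cdot\|$ for the Euclidean norm. Let $\mathcal H$ be a model class, $\mathcal Z$ an instance space, and $\ell:\mathcal H\times\mathcal Z\to[0,\infty)$ a loss. Signed losses are covered in Appendix B.2. For a distribution $P$ and a nonempty dataset $D$, put

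$$F(P,h)=\mathbb E_{z\sim P}[\ell(h,z)],\qquad F(D,h)=\frac1{|D|}\sum_{z\in D}\ell(h,z).$$

Datasets are counted with multiplicity, and all sets and functions are assumed measurable.

*Problem setting:* The real dataset $S$ consists of $n\ge1$ i.i.d. samples from $P_0$. The synthetic dataset $G$ consists of $g\ge1$ i.i.d. samples from $P_g$. A partition of $\mathcal Z$ into areas $\mathcal Z_1,\dots,\mathcal Z_K$ is fixed before sampling, as the original proof also requires. Let

$$S_i=S\cap\mathcal Z_i,\quad G_i=G\cap\mathcal Z_i,\quad n_i=|S_i|,\quad g_i=|G_i|,\quad T_S=\{i:n_i>0\},$$

and let $p_i=P_0(\mathcal Z_i)$ and $q_i=P_g(\mathcal Z_i)$. The next two definitions are those of Nguyen et al. (2025).

**Definition 3.1** (Discrepancy). The discrepancy between $G_i$ and $S_i$ under a model $h$ is

$$\bar d_h(G_i,S_i)=\frac1{g_in_i}\sum_{u\in G_i}\sum_{s\in S_i}\|h(s)-h(u)\|.$$

**Definition 3.2** (Local robustness). For a dataset $D$ in $\mathcal Z_i$, the local robustness of $h$ under $P$ is

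$$\mathcal R_h(D,\mathcal Z_i\mid P)=\frac1{|D|}\sum_{s\in D}\mathbb E_{z\sim P}\big[\|h(z)-h(s)\|\ \big|\ z\in\mathcal Z_i\big].$$

A term with weight zero is read as zero, even if its other factor is undefined.

### 3.2 Main Theorem

We can now state the bound. It is proved in Appendix A.1.

**Theorem 3.3.** *Suppose that each $h\in\mathcal H$ has $C_h=\sup_z\ell(h,z)<\infty$, and that the loss is $L_h$-Lipschitz in the model output:*

$$|\ell(h,z)-\ell(h,z')|\le L_h\|h(z)-h(z')\|\quad\text{for } z,z' \text{ in the same area.}\tag{1}$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

$$F(P_0,h)\le L_h\sum_{i\in T_S}\frac{g_i}{g}\Big[\bar d_h(G_i,S_i)+\mathcal R_h(G_i,\mathcal Z_i\mid P_g)\Big]+A,\tag{2}$$

*where*

$$\begin{aligned}A={}&F(P_g,h)+\sum_{i\in T_S}\Big[\frac{n_i}{n}-\frac{g_i}{g}\Big]F(S_i,h)+L_h\sum_{i\in T_S}\frac{n_i}{n}\mathcal R_h(S_i,\mathcal Z_i\mid P_0)\\&+\frac{C_h}{2}\Big(\frac1{\sqrt n}+\frac1{\sqrt g}\Big)\sqrt{2K\ln2+2\ln\frac2\delta}.\end{aligned}$$

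The main theorem of Nguyen et al. (2025) is inequality (2) with $C_h$ in place of $C_h/2$, under two further conditions: $g_i>0$ for every $i\in T_S$, and $g=\sum_{i\in T_S}g_i$. It therefore follows at once. We note three features of the statement.

1. *Trained models are covered.* The event on which (2) holds depends only on the counts $n_i$ and $g_i$. Hence $h$, and with it $C_h$ and $L_h$, may depend on both datasets in any way.

2. *The synthetic samples may fall anywhere.* They may miss areas that contain real samples, or enter areas that contain none. As in the original problem setting and proof, $g$ counts all synthetic samples. Appendix B.1 shows why this matters.

3. *The two datasets need not be independent.* The generator may even be fine-tuned on $S$, provided that $G$ is i.i.d. from $P_g$ given $S$. In that case the synthetic tail bounds in the proof are applied conditionally on $S$.

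*Remark 3.1* (**Necessity of the concentration step**). For a model chosen before sampling, one could apply Hoeffding's inequality to its loss directly. That shortcut does not cover trained models, for which our proof controls the frequencies of all unions of areas. Such control is itself a consequence of Theorem 3.3.

Indeed, take $\mathcal Z=[K]$ with singleton areas, $p_K=0$ and $q_K=1$. Let $\ell(h,z)=h(z)$, where $h$ ranges over the indicators of sets $I\subseteq[K-1]$. Then (2) gives, simultaneously for all such $I$,

$$\sum_{i\in I}\Big(p_i-\frac{n_i}n\Big)\le\Big(\frac1{\sqrt n}+\frac1{\sqrt g}\Big)\sqrt{\frac{K\ln2+\ln(2/\delta)}2}.$$

As $g\to\infty$, this is the estimate on the real sample in Step 1 of our proof.

### 3.3 Asymptotic Case

Nguyen et al. (2025, Theorem 3.4) obtain a second bound by letting $g\to\infty$. Appendix A.2 proves it directly, again with half the uncertainty term.

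**Theorem 3.4.** *Under the assumptions of Theorem 3.3, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

$$F(P_0,h)\le L_h\sum_{i\in T_S}\Big[q_i\,\mathcal R_h(S_i,\mathcal Z_i\mid P_g)+\frac{n_i}{n}\mathcal R_h(S_i,\mathcal Z_i\mid P_0)\Big]+A_1,\tag{3}$$

*where*

$$A_1=F(P_g,h)+\sum_{i\in T_S}\Big[\frac{n_i}{n}-q_i\Big]F(S_i,h)+\frac{C_h}{2\sqrt n}\sqrt{2K\ln2+2\ln\frac1\delta}.$$

## 4. Conclusion

The bound of Nguyen et al. (2025) is the difference of two elementary estimates built on the same local losses $F(S_i,h)$. This view removes the intermediate results from the proof, drops two conditions, and improves a constant.

As in the original theorem, the partition is fixed in advance. Only Step 1 of our proof uses this assumption, so it is the step to revisit for partitions learned by clustering.

## A. Proofs

### A.1 Proof of Theorem 3.3

*Proof.* Let $\tau=\frac12\sqrt{2K\ln2+2\ln(2/\delta)}$, so that $e^{-2\tau^2}=\delta/2^{K+1}$. We discard the null event that a sample falls in an area of probability zero under its own distribution.

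**Step 1: The counts.** For each $I\subseteq[K]$, the sums $\sum_{i\in I}n_i$ and $\sum_{i\in I}g_i$ are binomial. By the binomial tail bound (Lemma A.1), each of the $2^{K+1}$ inequalities

$$\sum_{i\in I}\Big(p_i-\frac{n_i}{n}\Big)\le\frac{\tau}{\sqrt n},\qquad\sum_{i\in I}\Big(\frac{g_i}{g}-q_i\Big)\le\frac{\tau}{\sqrt g}\qquad(I\subseteq[K])\tag{4}$$

fails with probability at most $e^{-2\tau^2}$. So all of them hold with probability at least $1-\delta$. Assume that they do.

**Step 2: Two estimates.** Take any $h\in\mathcal H$. Let $a_i,b_i\in[0,C_h]$ be its mean losses conditional on $\mathcal Z_i$ under $P_0$ and $P_g$, respectively, taken as zero on null areas. Then $F(P_0,h)=\sum_ip_ia_i$ and $F(P_g,h)=\sum_iq_ib_i$. We claim that

$$F(P_0,h)-\frac{C_h\tau}{\sqrt n}\ \le\ \sum_{i\in T_S}\frac{n_i}{n}a_i\ \le\ \sum_{i\in T_S}\frac{n_i}{n}\Big[F(S_i,h)+L_h\mathcal R_h(S_i,\mathcal Z_i\mid P_0)\Big],\tag{5}$$

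$$F(P_g,h)+\frac{C_h\tau}{\sqrt g}\ \ge\ \sum_{i\in T_S}\frac{g_i}{g}b_i\ \ge\ \sum_{i\in T_S}\frac{g_i}{g}\Big[F(S_i,h)-L_h\bar d_h(G_i,S_i)-L_h\mathcal R_h(G_i,\mathcal Z_i\mid P_g)\Big].\tag{6}$$

For the left inequalities, apply (4) to the set of indices with a positive coefficient in each sum below. Since $a_i,b_i\in[0,C_h]$, we get

$$\sum_{i=1}^K\Big(p_i-\frac{n_i}{n}\Big)a_i\le\frac{C_h\tau}{\sqrt n},\qquad\sum_{i=1}^K\Big(\frac{g_i}{g}-q_i\Big)b_i\le\frac{C_h\tau}{\sqrt g}.$$

This suffices, because $n_ia_i=0$ and $g_ib_i\ge0$ for $i\notin T_S$.

For the right inequalities, condition (1) gives, for all $s,u,z,w\in\mathcal Z_i$,

$$\begin{aligned}\ell(h,z)&\le\ell(h,s)+L_h\|h(z)-h(s)\|,\\ \ell(h,w)&\ge\ell(h,s)-L_h\|h(s)-h(u)\|-L_h\|h(u)-h(w)\|.\end{aligned}$$

In each area of nonzero weight, average over $s\in S_i$, $u\in G_i$, $z\sim P_0(\cdot\mid\mathcal Z_i)$ and $w\sim P_g(\cdot\mid\mathcal Z_i)$, as they occur. The left sides become $a_i$ and $b_i$, and the right sides become the brackets in (5) and (6).

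Subtracting (6) from (5) gives (2). $\square$

### A.2 Proof of Theorem 3.4

*Proof.* Take $\tau=\frac12\sqrt{2K\ln2+2\ln(1/\delta)}$ and use only the $2^K$ inequalities in (4) that concern $S$. Then (5) holds for all $h$ with probability at least $1-\delta$.

Next, average $\ell(h,w)\ge\ell(h,s)-L_h\|h(w)-h(s)\|$ over $s\in S_i$ and $w\sim P_g(\cdot\mid\mathcal Z_i)$, for each $i\in T_S$ with $q_i>0$. This gives

$$F(P_g,h)\ge\sum_{i\in T_S}q_ib_i\ge\sum_{i\in T_S}q_i\Big[F(S_i,h)-L_h\mathcal R_h(S_i,\mathcal Z_i\mid P_g)\Big].$$

Subtracting this from (5) gives (3). $\square$

### A.3 The binomial tail bound

We include the textbook argument for completeness.

**Lemma A.1** (Hoeffding, 1963). *Let $X\sim\mathrm{Bin}(m,p)$ and $\tau>0$. Each of the events $X/m-p>\tau/\sqrt m$ and $p-X/m>\tau/\sqrt m$ has probability at most $e^{-2\tau^2}$.*

*Proof.* The function $\psi(\lambda)=\ln(1-p+pe^\lambda)$ has $\psi(0)=0$, $\psi'(0)=p$ and $\psi''=\psi'(1-\psi')\le1/4$. Hence $\psi(\lambda)\le p\lambda+\lambda^2/8$. Markov's inequality for $e^{\lambda X}$, with $\lambda=4\tau/\sqrt m$, gives

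$$\Pr\big(X-mp>\tau\sqrt m\big)\le e^{m\lambda^2/8-\lambda\tau\sqrt m}=e^{-2\tau^2}.$$

For the other tail, replace $X$ by $m-X$. $\square$

## B. Conventions in the Original Statement

Nothing in this appendix is used in the proofs above.

### B.1 The number of synthetic samples

Nguyen et al. (2025) write $g$ for the size of $G$ in their problem setting, and set $g=\sum_{i\in T_S}g_i$ in their theorem. Their proof uses both equalities when it expands $F(G,h)$. It therefore treats the case in which all synthetic samples lie in $V=\bigcup_{i\in T_S}\mathcal Z_i$, and Theorem 3.3 includes this case.

One might instead allow samples outside $V$ and replace $g$ throughout by $g'=\sum_{i\in T_S}g_i$. *The resulting statement is false.*

Take $\mathcal Z=\{1,2\}$ with singleton areas. Let $P_0$ be concentrated at $1$ and let $P_g$ be uniform. Put $h(1)=1$, $h(2)=0$ and $\ell(h,z)=h(z)$. Then $T_S=\{1\}$, both weights equal one, and the discrepancy and robustness terms vanish. For $\delta=1/2$ and $n,g'\ge100$, the bound with the original constant would give

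$$1\le\tfrac12+\tfrac15\sqrt{8\ln2}<0.98.$$

Yet $g'\ge100$ with probability tending to one as $|G|\to\infty$.

The same example with $n=|G|=100$ shows that the probability $1-\delta$ must refer to the i.i.d. sampling itself. It cannot be taken conditionally on the event $G\subseteq V$.

If samples outside $V$ are to be discarded, a valid statement replaces $g$ by $g'$ and also $F(P_g,h)$ by $F(P_g(\cdot\mid V),h)$. To see this, suppose that $G$ is i.i.d. from $P_g$ given $S$. Condition on $S$ and on which synthetic samples fall in $V$. If $g'\ge1$, the retained samples are $g'$ i.i.d. draws from $P_g(\cdot\mid V)$. The synthetic half of (4) therefore holds for this distribution with conditional probability at least $1-\delta/2$. The real half is unaffected, and so are the conditional distributions on the areas in $V$. Step 2 then applies unchanged.

### B.2 Signed losses

The original paper allows a real-valued loss, and its proof implicitly uses $C_h$ as a bound in absolute value. Some such restriction is necessary. For $\ell\equiv-1$, $K=1$ and a constant model, the uncertainty term is negative and the bound fails.

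Our theorem also recovers the original bound for signed losses with $|\ell(h,z)|\le C_h$. Apply it to $\ell+C_h$, which takes values in $[0,2C_h]$. The shift cancels between $F(P_0,h)$ and $F(P_g,h)$. It also cancels in the weighted local losses, because the original condition $g=\sum_{i\in T_S}g_i$ gives $\sum_{i\in T_S}(n_i/n-g_i/g)=0$. Finally, the coefficient $C_h/2$ becomes at most $C_h$, the original constant.
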